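\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Sr}{\mathcal{D}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Kr}{\mathcal{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{assm}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{The boundary equations of multi-dimensional discretionary stopping problems and the structure of harmonic measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the integral equations that locate the stopping region of a one-dimensional, infinite horizon optimal stopping problem remain valid in $d$ dimensions. Discounting is state-dependent, the payoff is a continuous potential of a signed measure, and nothing is assumed about the stopping region. In one dimension it suffices that the measure has no atoms. For Brownian motion we show that the exact substitute for this condition is singularity with respect to every harmonic measure. In the plane, the equations hold for every differentiable payoff. For $d\ge3$ there is a critical exponent $\alpha_d\in\,]0,1[$, determined by the dimension of harmonic measure, such that they hold for $C^{1,\alpha}$ payoffs if $\alpha>\alpha_d$ and can fail, in spite of smooth fit, if $\alpha<\alpha_d$. We prove that harmonic measure is singular with respect to the Cantor part of the derivative of any function of bounded variation, which gives the Brownian equations for differentiable payoffs whose gradient has bounded variation. For differentiable differences of convex functions, we establish them for all uniformly elliptic strong Markov diffusions with bounded measurable coefficients.
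\\\\
{\em Keywords\/}: Optimal stopping, Smooth fit, Local time, Harmonic measure
\\\\
{\em 2020 Mathematics Subject Classifications\/}: 60G40 (31B15, 60J55, 35R35, 26B30)
\end{abstract}

\section{Introduction}\label{sec:intro}

A firm that holds an option to invest usually faces several sources of uncertainty, and it needs to work out from its data the states in which it should act. To study this question we model the state by a $d$-dimensional It\^o diffusion
\begin{equation}\label{SDE}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\R^d,
\end{equation}
and we consider the value function
\begin{equation}\label{value}
v(x)=\sup_\tau\e_x\big[e^{-\Lambda_\tau}g(X_\tau)\ind_{\{\tau<\infty\}}\big],
\qquad \Lambda_t=\int_0^t r(X_s)\,ds .
\end{equation}
The data are subject to Assumptions \ref{A1}--\ref{A3}. The stopping region is $\Sr=\{v=g\}$ and the continuation region is $\Cr=\{v>g\}$.

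In one dimension, Lamberton and Zervos~\cite{LZ} developed a theory of this problem that allows for measurable coefficients, and Johnson~\cite{J} used it to obtain explicit solutions when $g$ is the difference of two convex functions. If $\Lop$ is the generator of $X$ minus $r$, then $\Lop g$ is a signed measure. When this measure has no atoms, the end points of a continuation interval $]x_1,x_2[$ satisfy
\begin{equation}\label{oneD}
\int_{]x_1,x_2[}\frac{\phi}{\sigma^2\mathcal W}\,d\Lop g
=\int_{]x_1,x_2[}\frac{\psi}{\sigma^2\mathcal W}\,d\Lop g=0,
\end{equation}
where $\phi,\psi$ are the monotone solutions of $\Lop f=0$ and $\mathcal W$ is their Wronskian. An atom at an end point turns these equations into inequalities, and the existence and uniqueness lemma in the appendix of \cite{J} excludes such atoms. Crocce and Mordecki~\cite{CM} have built a general algorithm on the same equations.

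Equations (\ref{oneD}) have a meaning in every dimension. If $A^{\Lop g}$ is the additive functional associated with $\Lop g$, they are the instances $x=x_1$ and $x=x_2$ of
\begin{equation}\label{BE}
\e_x\left[\int_0^\infty e^{-\Lambda_t}\ind_\Cr(X_t)\,dA^{\Lop g}_t\right]=0,
\qquad\text{for all }x\in\Sr .
\end{equation}
We call (\ref{BE}) the \emph{boundary equations}. They are the perpetual form of the early exercise premium formula, and they are a principal means of computing multi-dimensional stopping regions.

One way to justify them is to study the free boundary first. For example, the change of variable formula of Cai and De Angelis~\cite{CDA} applies when the value function is $C^1$ and the boundary is a monotone graph. Another way is to use the structure of a particular model, as Klimsiak and Rozkosz~\cite{KR} do for convex payoffs in the multi-asset Black--Scholes model, and as Christensen and Salminen~\cite{CS} and Christensen, Crocce, Mordecki and Salminen~\cite{CCMS} do by means of integral representations of excessive functions. For Brownian motion and absolutely continuous $\Lop g$, one can also use the fact that the density of a Laplacian vanishes almost everywhere on level sets (Ambrosio, Ponce and Rodiac~\cite{APR}).

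Semimartingale theory identifies what can go wrong. Jacka~\cite{Ja} showed that the error in such formulae is the local time of $(v-g)(X)$ at zero, and that this need not vanish; see also Jacka and Norgilas~\cite{JN}. These results bound the error, but they do not say which payoffs produce it. Our question is therefore what takes the place of the absence of atoms when $d\ge2$.

The hypothesis of \cite{J} can be read in three ways: $g$ is a difference of convex functions, its gradient has bounded variation, or $\Lop g$ is a measure. These agree on the line, where atoms are just kinks, but in higher dimensions they define three different classes. We treat all three.
\begin{enumerate}[(a)]
\item Let $X$ be Brownian motion and let $\Lop g$ be a measure. The counterpart of having no atoms is that $(\Lop g)^-$ is singular with respect to every harmonic measure, and no weaker condition on its null sets will do (Theorem \ref{T1}). For $d=2$, differentiability of $g$ implies (\ref{BE}). For $d\ge3$ it does not, and \emph{smooth fit does not imply the boundary equations}. They hold for $g\in C^{1,\alpha}$ if $d-1+\alpha$ exceeds the supremum of the dimensions of harmonic measures in $\R^d$, and they can fail if it is smaller.
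\item For Brownian motion in any dimension, differentiability of $g$ implies (\ref{BE}) if $\nabla g$ has locally bounded variation.
\item If $g$ is locally a difference of convex functions, differentiability implies (\ref{BE}) for every uniformly elliptic strong Markov diffusion with bounded measurable coefficients. Neither a strong solution nor uniqueness in law is required.
\end{enumerate}
In these statements differentiability is needed only on $\Sr$, and for Lipschitz payoffs with convex kinks it holds there automatically (Remark \ref{rem:kinks}).

Statement (b) rests on a result in potential theory that we have not found in the literature: the harmonic measure of an arbitrary bounded domain is singular with respect to the Cantor part of the derivative of every function of bounded variation (Theorem \ref{TH}). \O ksendal~\cite{O} proved singularity with respect to Lebesgue measure, Bourgain~\cite{Bo} proved that the dimension drops below $d$, and Tolsa~\cite{To} treated Hausdorff measures of dimension between $d-1$ and $d$ under a capacity density condition. A Cantor part can have any dimension in $[d-1,d]$, while harmonic measure can have dimension above $d-1$ (Wolff~\cite{W95}), so Theorem \ref{TH} cannot be obtained by comparing dimensions.

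Section \ref{sec:form} sets out the assumptions and the known results that we use. Section \ref{sec:impl} isolates the error in (\ref{BE}) and relates it to harmonic measure. The main theorems are stated and proved in Section \ref{sec:main}, and Section \ref{sec:ex} contains examples. Theorem \ref{TH} is proved in the Appendix.

\section{Problem formulation and technical background}\label{sec:form}

Throughout, $d\ge2$. We write $B(x,\rho)$ for an open ball, $B_\rho=B(0,\rho)$, $\tau_B$ for the exit time from $B$, and $\Hm^s$ for Hausdorff measure. The positive constants $c$ and $C$ may change from line to line.

\begin{assm}\label{A1}{\rm
The functions $b$ and $\sigma$ are bounded and Borel, and $a=\sigma\sigma^{\mathsf T}$ is uniformly positive definite. The family $(\p_x)_{x\in\R^d}$ is a strong Markov family of laws of weak solutions of (\ref{SDE}), on the canonical space with its usual filtration.\hfill$\Box$}
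\end{assm}

\begin{assm}\label{A2}{\rm
The function $r$ is bounded and Borel, and $r\ge r_0>0$.\hfill$\Box$}
\end{assm}

We use two standard estimates. In both, $B=B(y,s)$ with $s\le8$, and the constants depend on the process only through $d$ and the bounds in Assumption \ref{A1}.
\begin{itemize}
\item[(H)] (Krylov and Safonov; see \cite{KS}, \cite[Section V.7]{Ba} and \cite{Kr}.) If $f\ge0$ is bounded and measurable, then $h(x)=\e_x[f(X_{\tau_B})]$ satisfies $\sup h\le C\inf h$ on $B(y,s/2)$. Moreover, $|h(x)-h(y)|\le C(|x-y|/s)^\gamma\sup_{\partial B}f$ on $B$, for some $\gamma>0$.
\item[(S)] (The support theorem; see \cite[Section I.8]{Ba}.) Started at $y$, the process leaves $B$ through any given spherical cap of radius $\varepsilon s$ with probability at least $p(\varepsilon)>0$. The same bound holds for visiting, before $\tau_B$, any given ball of radius $\varepsilon s$ contained in $B$. Also, $\e_x[\tau_B]\le Cs^2$.
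\end{itemize}

Suppose that $F$ is continuous and that $F(X)$ is a semimartingale under every $\p_x$. We denote its finite variation part by $A^F$. This can be chosen to be a continuous additive functional that does not depend on $x$ \cite[Section 3]{CJPS}. We put
\[
A^{\Lop F}_t=A^F_t-\int_0^t r(X_s)F(X_s)\,ds .
\]
If two such functions agree on an open set $O$, then their functionals have the same increments while $X\in O$. By mollification and It\^o's formula, a convex Lipschitz function $F$ is of this kind, and
\begin{equation}\label{convex}
dA^F_t\ge-\operatorname{Lip}(F)\,\|b\|_\infty\,dt .
\end{equation}

The next assumption corresponds to the integrability and growth conditions in \cite{J}.

\begin{assm}\label{A3}{\rm
The payoff $g$ is continuous, $g(X)$ is a semimartingale under every $\p_x$, the function $R(x)=\e_x\big[\int_0^\infty e^{-\Lambda_t}\,|dA^{\Lop g}_t|\big]$ is locally bounded, and
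\[
g(x)=-\e_x\left[\int_0^\infty e^{-\Lambda_t}\,dA^{\Lop g}_t\right].
\]
We write $A^{\Lop g}=A^+-A^-$ for the Jordan decomposition, and $\Kr$ for the set of points at which $g$ is not differentiable.\hfill$\Box$}
\end{assm}

By the \emph{Brownian case} we mean $b=0$ and $\sigma=I$, with $r$ still state-dependent. Here we use the Revuz correspondence \cite[Chapter 5]{FOT}. It identifies $A^{\Lop g}$ with the distribution $\Lop g=\frac12\Delta g-rg$, which is a Radon measure that does not charge polar sets, and it identifies $A^-$ with $(\Lop g)^-$.

By a \emph{harmonic measure} $\omega$ we mean the exit distribution of Brownian motion from a bounded domain, started at an interior point, the pole. It is carried by the regular boundary points. Let $G$ be the Green function, extended by zero and made upper semicontinuous. Away from the pole, $G$ is locally bounded and subharmonic with $\Delta G=\omega$, and it vanishes continuously at regular points; see \cite{AG}. We recall Jensen's formula for the mean $M(F,x,\rho)$ of $F$ over $\partial B(x,\rho)$,
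\begin{equation}\label{jensen}
M(F,x,\rho)-F(x)=c_d\int_0^\rho\Delta F\big(B(x,s)\big)\,s^{1-d}\,ds ,
\end{equation}
which holds for differences of locally bounded subharmonic functions. Applied to $G$ at a regular point $x$, together with the Poisson inequality, it gives
\begin{equation}\label{Ggrowth}
\sup_{B(x,\rho/2)}G\le C\int_0^\rho\omega\big(B(x,s)\big)\,s^{1-d}\,ds
\end{equation}
whenever $\rho$ is less than the distance from $x$ to the pole.

\begin{defn}\label{def:alpha}{\rm
Let $\dim\omega$ be the least Hausdorff dimension of a Borel set that carries $\omega$. We define
$\alpha_d=\sup_\omega\dim\omega-(d-1)$, the supremum being over all harmonic measures in $\R^d$.\hfill$\Box$}
\end{defn}

Bourgain~\cite{Bo} proved that $\alpha_d<1$. Wolff~\cite{W95} proved that $\alpha_3>0$, and $\alpha_d>0$ for all $d\ge3$ by Lewis, Verchota and Vogel~\cite{LVV}. For $d=2$, every harmonic measure is carried by a set of $\sigma$-finite $\Hm^1$ measure (Wolff~\cite{W93}).

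\section{Consequences of the formulation}\label{sec:impl}

By the general theory of optimal stopping \cite{ELM}, $e^{-\Lambda}v(X)$ is the Snell envelope of $e^{-\Lambda}g(X)$. Since $0\le v\le R$, it is a potential of class (D). If $B$ is a small ball of radius $s$ about a given point, dynamic programming and $v\ge g$ give
\[
\big|v(x)-\e_x[v(X_{\tau_B})]\big|\le\operatorname{osc}_B g+Cs^2,\qquad x\in B .
\]
In view of (H), $v$ is therefore continuous. The process $A^{\Lop v}$ is decreasing, and it is constant while $X\in\Cr$.

We set $u=v-g\ge0$ and define the \emph{defect} by
\[
L_t=\int_0^t\ind_\Sr(X_s)\,du(X_s)=\int_0^t\ind_\Sr(X_s)\,dA^{\Lop u}_s .
\]
By Tanaka's formula this is half the local time of $u(X)$ at zero, so it is increasing. As in \cite{Ja}, the identity $dA^{\Lop v}=\ind_\Sr(X)\,dA^{\Lop g}+dL$ and the sign of $dA^{\Lop v}$ show that
\begin{equation}\label{LS}
\ind_\Sr(X)\,dA^+=0\qquad\text{and}\qquad 0\le dL\le\ind_\Sr(X)\,dA^- .
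\end{equation}
Taking potentials, we obtain
\begin{align}
v(x)&=\e_x\left[\int_0^\infty e^{-\Lambda_t}\big(\ind_\Sr(X_t)\,dA^-_t-dL_t\big)\right],\label{vrep}\\
u(x)&=\e_x\left[\int_0^\infty e^{-\Lambda_t}\big(\ind_\Cr(X_t)\,dA^{\Lop g}_t-dL_t\big)\right].\label{urep}
\end{align}

When the defect vanishes, $v$ is characterised by a single equation in the problem data. An equation of this type was introduced for American options by Benth, Karlsen and Reikvam~\cite{BKR}.

\begin{prop}\label{P1}
Under Assumptions \ref{A1}--\ref{A3} the following are equivalent.
\begin{enumerate}[(i)]
\item $L=0$ under every $\p_x$.
\item The boundary equations (\ref{BE}) hold.
\item There is a Borel function $w$ such that
\begin{equation}\label{FP}
w(x)=\e_x\left[\int_0^\infty e^{-\Lambda_t}\ind_{\{w\le g\}}(X_t)\,dA^-_t\right],\qquad x\in\R^d .
\end{equation}
\end{enumerate}
In that case $v$ is the only solution of (\ref{FP}).
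\end{prop}

\begin{proof}
By (\ref{urep}), (ii) says that $L=0$ under $\p_x$ for $x\in\Sr$. This is equivalent to (i), because $L$ does not increase before $X$ reaches $\Sr$. By (\ref{vrep}), $v$ solves (\ref{FP}) if and only if (i) holds. It remains to show that any solution $w$ equals $v$.

The process $Y=e^{-\Lambda}(w-v)(X)$ is right-continuous, is of class (D) and tends to zero. Its finite variation part has differential
\[
e^{-\Lambda}\big(\ind_\Sr(X)\,dA^--dL-\ind_{\{w\le g\}}(X)\,dA^-\big).
\]
Where $w>v$ we have $w>g$, so this is non-negative by (\ref{LS}). Where $w<v$ we have $\ind_\Sr\le\ind_{\{w\le g\}}$, so it is non-positive. If $Y_0>0$, stopping at the first time $\tau$ at which $Y\le0$ gives $Y_0\le\e_x[Y_\tau]\le0$, which is impossible. The case $Y_0<0$ is symmetric.
\end{proof}

For the rest of this section we consider the Brownian case. The defect then corresponds to the measure $\lambda=\ind_\Sr\,\Lop u=\frac12\ind_\Sr\,\Delta u$, and $0\le\lambda\le(\Lop g)^-$.

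\begin{lem}\label{L1}
In the Brownian case, $\lambda$ is absolutely continuous with respect to a sum of countably many harmonic measures. Moreover, for $\lambda$-almost every $x$ and all small $\rho$,
\begin{equation}\label{density}
\lambda\big(B(x,\rho)\big)\le C\rho^{d-2}\big(\rho^2+|M(g,x,2\rho)-g(x)|\big).
\end{equation}
In particular, the restriction of $\lambda$ to $\R^d\setminus\Kr$ vanishes on sets of $\sigma$-finite $\Hm^{d-1}$ measure.
\end{lem}

\begin{proof}
Fix a ball $B$ and a non-negative $\chi\in C^\infty_c$ that equals one on $B$. Put $w=\chi u$ and $\Omega=\{w>0\}$. The function $w$ is continuous with compact support, and $\Delta w$ is a finite measure that does not charge polar sets. Hence $w\in H^1$, and $w\in H^1_0(\Omega)$ because $(w-\varepsilon)^+\to w$.

Let $\omega^y$ be the exit distribution from $\Omega$ started at $y$. For $f\in C_c^\infty$, let $H_f(y)=\int f\,d\omega^y$ on $\Omega$ and $H_f=f$ elsewhere. This is a bounded, quasi-continuous element of $H^1$ that is harmonic in $\Omega$. Thus $\int H_f\,d\Delta w=-\int\nabla H_f\cdot\nabla w\,dx=0$, which means that
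\[
\ind_{\Omega^c}\,\Delta w=-\int_\Omega\omega^y\,\Delta w(dy).
\]
On $B$ the left-hand side is $2\lambda$. The measures $\omega^y$ with $y$ in one component of $\Omega$ are equivalent, and there are countably many components. Covering $\R^d$ by countably many balls proves the first claim.

The measure $\Delta u-2\lambda$ is carried by $\Cr$, so it is singular with respect to $\lambda$. By Besicovitch's differentiation theorem, $\lambda$-almost every $x$ lies in $\Sr$ and satisfies $\Delta u(B(x,s))\ge\lambda(B(x,s))$ for small $s$. Then (\ref{jensen}) gives
$M(u,x,2\rho)\ge c\rho^{2-d}\lambda(B(x,\rho))$.
On the other hand, $\Delta v\le2rv$ gives $M(v,x,2\rho)\le g(x)+C\rho^2$. This proves (\ref{density}).

Finally, recall that if $\limsup_{\rho\to0}\rho^{-s}\lambda(B(x,\rho))\le t$ on a Borel set $S$, then $\lambda(S)\le Ct\Hm^s(S)$ \cite[Theorem 2.56]{AFP}. Outside $\Kr$, the right-hand side of (\ref{density}) is $o(\rho^{d-1})$, and the last claim follows.
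\end{proof}

Conversely, pieces of any harmonic measure occur as defects.

\begin{lem}\label{L2}
Consider the Brownian case. Let $\omega$ be a harmonic measure and $K$ a compact set of regular boundary points with $\omega(K)>0$. There is a bounded payoff $g>0$ satisfying Assumption \ref{A3} such that $\Cr$ is bounded, $\Lop g+\frac12\omega|_K$ is absolutely continuous, and $\lambda|_K=\frac12\omega|_K$. If, for some $\alpha\in\,]0,1[$,
\begin{equation}\label{frostman}
\omega\big(B(x,\rho)\big)\le C\rho^{d-1+\alpha},\qquad x\in K,\ \rho>0,
\end{equation}
then $g$ and $v$ belong to $C^{1,\alpha}_{\rm loc}$, and $\nabla v=\nabla g$ on $\Sr$.
\end{lem}

\begin{proof}
We smooth the Green function $G$ away from $K$. Let $\delta(y)=\dist(y,K)$. Let $\tilde\delta$ be a regularised distance \cite[Section VI.2]{St}, so that $\tilde\delta$ is smooth off $K$, $c\delta\le\tilde\delta\le\delta/4$ and $|D^j\tilde\delta|\le C_j\delta^{1-j}$. Fix a smooth radial probability density $\kappa$ supported in $B_1$, and define
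\[
U(y)=\int G\big(y+\tilde\delta(y)z\big)\kappa(z)\,dz\quad\text{for }y\notin K,
\qquad U=0\quad\text{on }K .
\]
This function is non-negative, has compact support and is smooth off $K$. Near $K$,
\begin{equation}\label{Uder}
|D^jU(y)|\le C\delta(y)^{-j}\sup_{B(y,\delta(y)/4)}G,\qquad j=0,1,2 .
\end{equation}
In particular $U$ is continuous.

Let $\vartheta=|\Delta G|$, which is $\omega$ plus a unit mass at the pole. On $B^y=B(y,\delta(y)/2)$, write $G$ as a harmonic function plus a Green potential $P$, so that $\int_{B^y}|P|\le C\delta(y)^2\vartheta(B^y)$. On $B(y,\delta(y)/8)$ the smoothing leaves the harmonic function unchanged. Therefore
\begin{equation}\label{whitney}
|\Delta U(y)|\le C\delta(y)^{-d}\vartheta(B^y),\qquad
\int_{B(y,\delta(y)/8)}|U-G|\le C\delta(y)^2\vartheta(B^y).
\end{equation}
Summing over a Whitney cover of $K^c$, we find that the pointwise Laplacian $f$ of $U$ is integrable on $K^c$, and that
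\[
\int_{\{\delta<\varepsilon\}}|U-G|\le C\varepsilon^2\vartheta\big(\{0<\delta<C\varepsilon\}\big)=o(\varepsilon^2).
\]
Take cut-off functions $\chi_\varepsilon$ that equal one near $K$, are supported in $\{\delta<\varepsilon\}$ and satisfy $|D^j\chi_\varepsilon|\le C\varepsilon^{-j}$. For each test function $\zeta$ we have $\int(U-G)\Delta(\chi_\varepsilon\zeta)\to0$. It follows that $\Delta(U-G)$ is a finite measure carried by $K^c$, that is,
\begin{equation}\label{DU}
\Delta U=\omega|_K+\ind_{K^c}f\,dx .
\end{equation}

Next, let $x\in K$ be nearest to $y$. By (\ref{whitney}) and (\ref{DU}), $|\Delta U|(B(y,s))$ is at most $C(s/\delta(y))^d\vartheta(B(x,2\delta(y)))$ if $s<\delta(y)/4$, and at most $C\vartheta(B(x,8s))$ otherwise. Hence
\[
\int_0^1|\Delta U|\big(B(y,s)\big)s^{1-d}\,ds\le C+C\int_0^1\vartheta\big(B(x,s)\big)s^{1-d}\,ds .
\]
The right-hand side is bounded for $x\in K$, by (\ref{jensen}) and because $G$ is bounded near $K$. So $|\Delta U|$ has a bounded discounted potential, and $U$ satisfies Assumption \ref{A3}.

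Now let $k$ be a positive multiple of the indicator of a ball that misses the support of $U$, and put $\bar v(x)=\e_x[\int_0^\infty e^{-\Lambda_t}k(X_t)\,dt]$. This function is bounded and strictly positive. It has a bounded Laplacian, so it is in $C^{1,\alpha}_{\rm loc}$ for all $\alpha<1$. Choose the multiple so that $g=\bar v-U>0$. Since $\bar v$ is excessive, $v\le\bar v$, and stopping when $X$ first enters $\{U=0\}$ gives equality. Thus $u=U$, and the claims about $\Lop g$ and $\lambda$ follow from (\ref{DU}).

Under (\ref{frostman}), estimate (\ref{Ggrowth}) gives $G\le C\delta^{1+\alpha}$ near $K$, so $U\in C^{1,\alpha}$ by (\ref{Uder}). As $U\ge0$, its gradient vanishes on $\Sr$.
\end{proof}

\section{The validity of the boundary equations}\label{sec:main}

On the line, the harmonic measure of an interval consists of two atoms, so a measure is non-atomic exactly when it is singular with respect to every harmonic measure. It is in this form that the hypothesis of \cite{J} extends to higher dimensions.

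\begin{thrm}\label{T1}
Consider the Brownian case under Assumption \ref{A2}, and let $\mu$ be a positive Radon measure on $\R^d$. The following are equivalent.
\begin{enumerate}[(i)]
\item The boundary equations hold for every $g$ that satisfies Assumption \ref{A3} and $(\Lop g)^-\ll\mu+dx$.
\item The measure $\mu$ is singular with respect to every harmonic measure.
\end{enumerate}
\end{thrm}

\begin{proof}
Lebesgue measure is singular with respect to every harmonic measure, by \cite{O} or by Theorem \ref{TH} with $w(x)=x_1$. So (ii), the bound $\lambda\le(\Lop g)^-$ and Lemma \ref{L1} give $\lambda=0$. If (ii) fails, there are a harmonic measure $\omega$ and a compact set $K$ of regular points with $0\ne\omega|_K\ll\mu$. Lemma \ref{L2} then gives a payoff with $(\Lop g)^-\ll\mu+dx$ and $\lambda\neq0$. In both directions Proposition \ref{P1} completes the proof.
\end{proof}

We now turn to conditions that can be checked on $g$ itself. We distinguish four cases.
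\begin{enumerate}[{CASE }I]
\item\label{PLANE} $X$ is Brownian motion and $d=2$.
\item\label{BV} $X$ is Brownian motion and $\nabla g$ has locally bounded variation.
\item\label{DC} $X$ is any diffusion satisfying Assumption \ref{A1}, and $g$ is locally the difference of two convex functions.
\item\label{HOLDER} $X$ is Brownian motion, $d\ge3$, and $g\in C^{1,\alpha}_{\rm loc}$ for some $\alpha\in\,]0,1[$.
\end{enumerate}

\begin{thrm}\label{T2}
Suppose that Assumptions \ref{A1}--\ref{A3} hold.
\\\\
{\bf Cases \ref{PLANE}--\ref{DC}.} The defect increases only when $X\in\Sr\cap\Kr$, that is, $\ind_{\Kr^c}(X)\,dL=0$. In particular, if $g$ is differentiable at every point of $\Sr$, or if $\ind_\Kr(X)\,dA^-=0$, then the boundary equations hold and $v$ is the unique solution of (\ref{FP}).
\\\\
{\bf Case \ref{HOLDER}.} Let $\alpha_d\in\,]0,1[$ be as in Definition \ref{def:alpha}. If $\alpha>\alpha_d$, then the boundary equations hold and $v$ is the unique solution of (\ref{FP}). For each $\alpha<\alpha_d$ there is a bounded payoff $g>0$ in this case for which $\Cr$ is bounded, $v\in C^{1,\alpha}_{\rm loc}$ and $\nabla v=\nabla g$ on $\Sr$, but the boundary equations fail and (\ref{FP}) has no solution.
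\end{thrm}

By Proposition \ref{P1} and (\ref{LS}), we only have to study the defect. In the Brownian case we write $\lambda'$ for the restriction of $\lambda$ to $\R^d\setminus\Kr$.

\medskip\noindent
{\bf Proof of Case \ref{PLANE}.} By Lemma \ref{L1} and Wolff's planar theorem \cite{W93}, $\lambda$ is carried by a set of $\sigma$-finite $\Hm^1$ measure. By the same lemma, $\lambda'$ vanishes on such sets. Hence $\lambda'=0$.

\medskip\noindent
{\bf Proof of Case \ref{BV}.} We have $\lambda'\ll dx+\sum_i|D\partial_ig|$. The jump parts of the measures $D\partial_ig$ are carried by a set of $\sigma$-finite $\Hm^{d-1}$ measure, which $\lambda'$ does not charge. By Theorem \ref{TH}, their remaining parts, and Lebesgue measure, are singular with respect to every harmonic measure. Lemma \ref{L1} now gives $\lambda'=0$.

\medskip\noindent
{\bf Proof of Case \ref{DC}.} With measurable coefficients, neither Jensen's formula nor the absolute continuity of exit distributions used in the Appendix is available. We work along the paths instead, and use convexity to build comparison functions.

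Fix a ball $B^*$ on which $g=\Phi_1-\Phi_2$, where $\Phi_1,\Phi_2$ are convex and Lipschitz on $\R^d$. Countably many such balls cover $\R^d$. Put $\Phi=\Phi_1+\Phi_2$ and $\mu_t=A^\Phi_t+c_0t$. Since $dA^{\Lop u}=-\ind_\Cr(X)\,dA^{\Lop g}+dL$, estimates (\ref{convex}) and (\ref{LS}) show that, for a large $c_0$,
\begin{equation}\label{dom}
d\mu\ge dt,\qquad\text{and}\qquad|dA^u|\le d\mu\quad\text{while }X\in B^* .
\end{equation}
Split $(B^*\cap\Sr)\setminus\Kr$ into the set $S_0$ on which $\Phi$ is not differentiable and the set $S_1$ on which it is. Let $S$ be either of these, and define
\[
\ell_t=\int_0^t\ind_S(X_s)\,dL_s,\qquad\nu_t=\int_0^t\ind_\Cr(X_s)\,d\mu_s .
\]
We suppose that $\ell$ does not vanish under some $\p_x$, and derive a contradiction.

\smallskip
\emph{Step 1: a typical point.} This step is Motoo's differentiation argument for additive functionals. The measures $d\ell$ and $d\nu$ are mutually singular and are dominated by $d\mu$. By Lebesgue's differentiation theorem on each path, at $d\ell$-almost every time we have $X\in S$, the right derivative $d\ell/d\mu$ is positive, and the right derivative $d\nu/d\mu$ is zero. Hence, for some $s$, the stopping time $\inf\{t:\ell_t>s\}$ is finite and has these properties with positive probability. The strong Markov property yields $z\in S$ such that
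\begin{equation}\label{typical}
\liminf_{t\downarrow0}\frac{\ell_t}{\mu_t}>0\qquad\text{and}\qquad\lim_{t\downarrow0}\frac{\nu_t}{\mu_t}=0,\qquad\p_z\text{-a.s.}
\end{equation}
We translate so that $z=0$. Take $p\in\partial\Phi(0)$ and put
\[
\varphi(x)=\Phi(x)-\Phi(0)-p\cdot x+c_1|x|^2 .
\]
By ellipticity, if $c_1$ is large then $d\mu\le dA^\varphi\le C\,d\mu$ while $X$ is near $0$. We therefore replace $\mu$ by $A^\varphi$, also in the definition of $\nu$. This preserves (\ref{typical}), and (\ref{dom}) near $0$.

\smallskip
\emph{Step 2: rescaling.} Let $m(\rho)=\sup_{B_\rho}\varphi$. As $m(\rho)\ge c_1\rho^2$, there are $\rho_k\downarrow0$ with $m(8\rho_k)\le128\,m(\rho_k)$. Define
\[
X^k_t=\frac{X_{\rho_k^2t}}{\rho_k},\qquad
\varphi_k(x)=\frac{\varphi(\rho_kx)}{m(\rho_k)},\qquad
u_k(x)=\frac{u(\rho_kx)}{m(\rho_k)},\qquad
\mu^k_t=\frac{\mu_{\rho_k^2t}}{m(\rho_k)},
\]
and define $\nu^k$, $\ell^k$ and $L^k$ in the same way as $\mu^k$. The processes $X^k$ satisfy (H) and (S) uniformly in $k$, and their drifts are $O(\rho_k)$. Let $\tau_j$ be the exit time of $X^k$ from $B_j$, and let $\e$ denote expectation from the origin.

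We have $0\le\varphi_k\le128$ on $B_8$, so the $\varphi_k$ are uniformly Lipschitz on $B_4$. Along a subsequence they converge uniformly there to a convex $\varphi_\infty\ge0$ with $\max_{\partial B_1}\varphi_\infty=1$. By (S),
\begin{equation}\label{mass}
\liminf_k\e[\mu^k_{\tau_1}]=\liminf_k\e[\varphi_k(X^k_{\tau_1})]>0 .
\end{equation}
From every starting point, $\mu^k_{\tau_4}$ has mean at most $128$, and so, by the Markov property, second moment at most $2\cdot128^2$. This uniform integrability, (\ref{typical}) and (\ref{mass}) give
\begin{equation}\label{two}
\lim_k\e[\nu^k_{\tau_2}]=0\qquad\text{and}\qquad\liminf_k\e[\ell^k_{\tau_1}]>0 .
\end{equation}

Suppose that $S=S_0$. Then $m(\rho)\ge c\rho$. Since $g$ is differentiable at $0$, $v(0)=g(0)$ and $dA^v\le rv\,dt$, we have $\e[u(X_{\tau_{B_\rho}})]=o(\rho)$. Consequently
$\e[L^k_{\tau_1}]\le\e[u_k(X^k_{\tau_1})]+\e[\nu^k_{\tau_1}]\to0$,
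which contradicts (\ref{two}). From now on $S=S_1$.

\smallskip
\emph{Step 3: the limit.} We use Harnack's inequality at a contact point, in the manner of Caffarelli and Kinderlehrer~\cite{CK}. By (\ref{dom}), on any ball $B\subset B_4$ the function $u_k$ differs from $x\mapsto\e_x[u_k(X^k_{\tau_B})]$ by at most $\operatorname{osc}_B\varphi_k$. Taking $B=B_4$ and using $u_k(0)=0$ and (H), we get $u_k\le C$ on $B_2$. Taking $B=B(y,s)\subset B_2$, we then get
\[
|u_k(x)-u_k(y)|\le Cs+C(|x-y|/s)^\gamma,\qquad x\in B .
\]
Along a further subsequence, $u_k\to u_\infty$ uniformly on $B_{3/2}$.

We claim that $\varphi_\infty$ is affine near every $y\in\partial B_1$ with $u_\infty(y)>0$. Choose $s$ so that $B(y,4s)\subset B_{3/2}$ and $u_k>0$ on this ball for large $k$. There, $d\mu^k=d\nu^k$. By (S), the strong Markov property and (\ref{two}), there are points $y_k$ with $|y_k-y|\le s$ such that
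\[
\e_{y_k}[\mu^k_{\theta_k}]\to0,\qquad\text{where }\theta_k=\tau_{B(y_k,3s)} .
\]
Let $h_k$ be an affine function that supports $\varphi_k$ at $y_k$. The drift tends to zero, so $\e_{y_k}[(\varphi_k-h_k)(X^k_{\theta_k})]\to0$. The integrands are non-negative and uniformly Lipschitz. If $(y',h)$ is a limit point of $(y_k,h_k)$, then (S) forces $\varphi_\infty=h$ on $\partial B(y',3s)$. By convexity, and because $\varphi_\infty\ge h$, equality holds on the whole ball. This ball contains $y$, which proves the claim.

\smallskip
\emph{Step 4: decomposition according to the gradient.} Fix $\varepsilon>0$ and let $F=\{y\in\partial B_1:u_\infty(y)\ge\varepsilon\}$. By Step 3 and compactness, there are $s\in\,]0,1[$ and vectors $q_1,\dots,q_J$ such that, for each $y\in F$, the function $\varphi_\infty$ is affine on $\overline{B(y,s)}$ with one of these gradients. For $\eta>0$, cover $\R^d$ by the open sets
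\[
Q_0=\{q:|q-q_j|>\eta\text{ for }j=1,\dots,J\},\qquad Q_j=B(q_j,2\eta),\quad j=1,\dots,J .
\]
Let $O_j=\{x\in B_2:\partial\varphi_k(x)\subset Q_j\}$. These sets are open, by upper semicontinuity of the subdifferential. They cover the points of $B_2$ at which $\varphi_k$ is differentiable, so they carry $\ell^k$ up to time $\tau_1$. Empty ones are discarded.

Let $\varphi_{k,j}$ be the supremum of the affine functions that support $\varphi_k$ at a point of $B_2$ and have gradient in $Q_j$. It is convex and Lipschitz, uniformly in $k$. It lies below $\varphi_k$, with equality on $O_j$. For $j\ge1$, the function $\varphi_{k,j}(x)-q_j\cdot x$ is $2\eta$-Lipschitz, so (\ref{convex}) gives
\begin{equation}\label{Qj}
\e\left[\int_0^{\tau_1}\ind_{O_j}(X^k)\,d\mu^k\right]
\le\e\big[\varphi_{k,j}(X^k_{\tau_1})-\varphi_{k,j}(0)\big]+O(\rho_k)\le2\eta+O(\rho_k).
\end{equation}

To deal with $O_0$, put $\Psi_k=\varphi_k-\varphi_{k,0}\ge0$. Let $y\in F$ correspond to $q_j$, let $h\le\varphi_k$ be affine with gradient $q\in Q_0$, and let $n=(q-q_j)/|q-q_j|$. Then
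\[
h(y)\le\varphi_k(y+sn)-s\,q\cdot n=\varphi_k(y)-s|q-q_j|+o(1),
\]
uniformly in $y$ and $h$. So $\Psi_k\ge s\eta/2$ on $F$ for large $k$. We can therefore choose $N$, independent of $k$, such that the process
\[
V=(u_k-N\Psi_k)^+(X^k)
\]
satisfies $V_{\tau_1}\le2\varepsilon$ for large $k$. Also $V_0=0$.

By Tanaka's formula, $\int\ind_{\{V=0\}}\,dV$ is increasing. While $X^k\in O_0$ we have $V=u_k(X^k)$, so its increments there are those of $L^k$. While $V>0$ we have $u_k(X^k)>0$, so by (\ref{dom}) and (\ref{convex}) the finite variation part of $V$ has differential at least $-(1+N)\,d\nu^k-CN\rho_k\,dt$. Taking expectations,
\begin{equation}\label{Q0}
\e\left[\int_0^{\tau_1}\ind_{O_0}(X^k)\,dL^k\right]\le2\varepsilon+(1+N)\,\e[\nu^k_{\tau_1}]+CN\rho_k .
\end{equation}
Since $d\ell^k\le dL^k\le d\mu^k$, estimates (\ref{Qj}) and (\ref{Q0}) and the first part of (\ref{two}) give
\[
\limsup_k\e[\ell^k_{\tau_1}]\le2\varepsilon+2J\eta .
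\]
The number $J$ does not depend on $\eta$. Letting $\eta\to0$ and then $\varepsilon\to0$ contradicts the second part of (\ref{two}).

\medskip\noindent
{\bf Proof of Case \ref{HOLDER}.} Put $s=d-1+\alpha$. If $\alpha>\alpha_d$, Lemma \ref{L1} shows that $\lambda$ is carried by an $\Hm^s$-null set. By (\ref{density}), its upper $s$-dimensional density is finite $\lambda$-almost everywhere, so it does not charge such sets. Hence $\lambda=0$.

If $\alpha<\alpha_d$, choose a harmonic measure with $\dim\omega>s$. The set on which $\limsup_{\rho\to0}\rho^{-s}\omega(B(x,\rho))=\infty$ is $\Hm^s$-null \cite[Theorem 2.56]{AFP}, so it does not carry $\omega$. Thus (\ref{frostman}) holds on a compact set $K$ of regular points with $\omega(K)>0$, and Lemma \ref{L2} supplies the payoff.\hfill$\Box$

\begin{rem}\label{rem:kinks}{\rm
Suppose that $g$ is locally Lipschitz, that $x\in\Sr$, and that there is a vector $p$ such that $f(y)=g(y)-g(x)-p\cdot(y-x)\ge-o(|y-x|)$. Since $g\le v$ with equality at $x$, we have $\e_x[f(X_{\tau_{B(x,\rho)}})]\le C\rho^2$. The Lipschitz bound and (S) then force $f=o(\rho)$ on $\partial B(x,\rho)$, so $x\notin\Kr$. In particular, $\Sr\cap\Kr$ is empty if $g$ is convex, or is the maximum of finitely many $C^1$ functions.}
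\end{rem}

\begin{rem}{\rm
We make no claim at the exponent $\alpha=\alpha_d$. Theorem \ref{T2} shows that computing the critical smoothness of the payoff is the same problem as computing the supremum of the dimensions of harmonic measures, and it does not supply a numerical value. Theorem \ref{T1} and Cases \ref{PLANE}, \ref{BV} and \ref{HOLDER} are proved for Brownian motion only.}
\end{rem}

\section{Examples}\label{sec:ex}

Our first example is a project of unit value whose cost has $d$ components, with logarithms $X^1,\dots,X^d$. Here
\[
g(x)=\Big(1-\sum_{i=1}^de^{x_i}\Big)^+ .
\]
We allow any $b$, $\sigma$ and $r$ that satisfy Assumptions \ref{A1}--\ref{A2}, so volatilities, correlations and the default rate may jump across arbitrary Borel sets. The payoff is bounded and $A^-$ has a bounded density, which gives Assumption \ref{A3}. As $v>0$, the stopping region lies in $\{g>0\}$, where $g$ is smooth. Case \ref{DC} gives
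\[
v(x)=\e_x\left[\int_0^\infty e^{-\Lambda_t}\,(\ind_\Sr f)(X_t)\,dt\right],\qquad
f(x)=r(x)+\sum_{i=1}^de^{x_i}\big(b_i(x)+\tfrac12a_{ii}(x)-r(x)\big).
\]

The second example is a limit of ever finer tax bands. Let $T\in C^1(\R)$ be a tax schedule whose marginal rate $T'$ is a multiple of the Cantor function, and let
\[
g(x)=\big(x_1-T(x_1)\big)g_0(x),\qquad 0\le g_0\in C^2_c(\R^d).
\]
This is a difference of two convex Lipschitz functions, and Assumption \ref{A3} follows from (\ref{convex}) and the boundedness of $g$. In the Brownian case, $(\Lop g)^-$ has the singular part $\frac12g_0\,T''(dx_1)\,dx_2\cdots dx_d$. Nevertheless $\Kr$ is empty, so the boundary equations hold for every diffusion satisfying Assumption \ref{A1}. By using a thinner Cantor set we can make the H\"older exponent of $\nabla g$ as small as we please. Thus it is the structure of the payoff, and not its smoothness, that separates this example from those of Case \ref{HOLDER}.

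Finally, a concave kink can carry a defect. In the Brownian case with a constant rate $r<\frac12$, let $g(x)=(1-|x_1|)^+$. The function $e^{-\sqrt{2r}\,|x_1|}$ is an excessive majorant of $g$, and it is the payoff from stopping on the hyperplane $\{x_1=0\}$. So it equals $v$, the hyperplane is $\Sr$, and
\[
\Lop v=-\sqrt{2r}\,\Hm^{d-1}|_\Sr,\qquad\ind_\Sr\,\Lop g=-\Hm^{d-1}|_\Sr,\qquad
\lambda=\big(1-\sqrt{2r}\big)\Hm^{d-1}|_\Sr .
\]

\appendix
\section{Harmonic measure and functions of bounded variation}

For $w\in BV_{\rm loc}(\R^d)$, let $\tilde Dw$ be the sum of the absolutely continuous and Cantor parts of $Dw$. It agrees with $Dw$ off the jump set of $w$, and it vanishes on sets of $\sigma$-finite $\Hm^{d-1}$ measure. The coarea formula states that $|Dw|=\int\Hm^{d-1}|_{\Sigma_t}\,dt$, where $\Sigma_t$ is the essential boundary of $\{w>t\}$. For almost every $t$, the set $\Sigma_t$ is covered by countably many $C^1$ hypersurfaces up to an $\Hm^{d-1}$-null set. For these facts see \cite[Chapter 3]{AFP}.

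We need two further results. By Dahlberg's theorem \cite{Da}, the harmonic measure of a bounded Lipschitz domain has a density in $L^2(\Hm^{d-1})$, with a norm that is bounded in terms of the size and Lipschitz character of the domain and the distance of the pole from the boundary. By Kato's inequality \cite{BP}, $\Delta f^+\ge\ind_{\{f>0\}}\Delta f$ if $f$ is a difference of bounded subharmonic functions.

\begin{thrm}\label{TH}
Let $\omega$ be the harmonic measure of a bounded domain in $\R^d$, $d\ge2$, and let $w\in BV_{\rm loc}(\R^d)$. Then $\omega$ and $|\tilde Dw|$ are mutually singular.
\end{thrm}

The idea is that $|\tilde Dw|$ is spread over a continuum of nearly parallel sheets, and that at small scales two of these sheets shield the ones between them from Brownian motion.

\begin{proof}
Suppose that the measures are not singular. We write $x=(x',x_d)$, and we fix $\beta\in\,]0,\frac18]$, depending only on $d$, to be specified in Step 3. For a function $f$ on $\R^{d-1}$, let $\mathfrak m_f$ be the image of Lebesgue measure under $x'\mapsto(x',f(x'))$.

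\smallskip
\emph{Step 1: an ordered family of graphs.} There is a Borel set $S$, disjoint from the jump set, with $0\ne\ind_S|Dw|\ll\omega$. Every $C^1$ hypersurface is covered by countably many $\beta$-Lipschitz graphs over hyperplanes taken from a fixed finite family. So, after a rotation, for each $t$ in a set $T$ of finite positive measure there is a $\beta$-Lipschitz $f_t$ with $\mathfrak m_{f_t}(\Sigma_t\cap S)>0$. This condition is Borel in the pair $(t,f_t)$. By the Jankov--von Neumann selection theorem we may take $t\mapsto f_t$ to be measurable. Put
\[
\mu=\frac1{|T|}\int_T\mathfrak m_{f_t}\,dt .
\]
The non-zero measure $\int_T\mathfrak m_{f_t}|_{\Sigma_t\cap S}\,dt$ is dominated both by $|T|\mu$ and by $\ind_S|Dw|$. Hence there is a compact set $K$ of regular boundary points such that
\begin{equation}\label{Kprop}
\mu(K)>0,\qquad\omega|_K\ge c\,\mu|_K,\qquad\mu(K\cap\Gamma)=0\ \text{ for every Lipschitz graph }\Gamma .
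\end{equation}
For $s\in\,]0,1[$, let $F_s(x')$ be the lower $s$-quantile of $t\mapsto f_t(x')$ under the uniform distribution on $T$. Then $F_s$ is $\beta$-Lipschitz, it is non-decreasing in $s$, and $\mu=\int_0^1\mathfrak m_{F_s}\,ds$.

\smallskip
\emph{Step 2: rescaling.} By Besicovitch's theorem, $\mu$-almost every point of $K$ has the following properties, in which we take it as the origin. As $\rho\to0$,
\begin{equation}\label{point}
\mu(B_\rho\setminus K)=o\big(\mu(B_\rho)\big),\qquad\omega(B_\rho)\le C\mu(B_\rho),\qquad\mu(B_\rho)\ge c\rho^d .
\end{equation}
Let $I(\rho)$ be the interval $\{s:|F_s(0)|\le\rho\}$, and let $l(\rho)\le1$ be its length. We have
\begin{equation}\label{lam}
\mu(B_\rho)\le C\rho^{d-1}l(2\rho).
\end{equation}
Thus $l(\rho)\ge c\rho$ for small $\rho$. Choose $\rho_k\ge1/k$ at which $l(\rho)/\rho^2$ is at least half its supremum over $\rho\ge1/k$. Then $\rho_k\to0$ and
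\begin{equation}\label{doubling}
l(R\rho_k)\le2R^2l(\rho_k),\qquad R\ge1 .
\end{equation}
Let $G$ be the Green function, and define
\[
G_k(x)=\frac{G(\rho_kx)}{\rho_k\,l(\rho_k)},\qquad
\omega_k=\frac{\omega(\rho_k\,\cdot\,)}{\rho_k^{d-1}l(\rho_k)},\qquad K_k=\rho_k^{-1}K .
\]
For each $R\ge1$ and all large $k$, the function $G_k$ is subharmonic on $B_R$, with $\Delta G_k=\omega_k$, and it vanishes on $K_k$. By (\ref{Ggrowth}) and (\ref{point})--(\ref{doubling}),
\begin{equation}\label{cubic}
0\le G_k\le CR^3\quad\text{on }B_R ,
\end{equation}
where $C$ does not depend on $R$.

By (\ref{point})--(\ref{doubling}) again, $\mu(B_{R\rho_k}\setminus K)=o(\rho_k^{d-1}l(\rho_k))$ for every $R$. Averaging over $s$ and using a diagonal argument, we find $s_k^-$ in the first third of $I(\rho_k)$ and $s_k^+$ in the last third with the following property. The graphs $\Gamma_k^\pm$ of the functions $F_k^\pm(x')=F_{s_k^\pm}(\rho_kx')/\rho_k$ satisfy
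\begin{equation}\label{holes}
\Hm^{d-1}\big((\Gamma_k^\pm\cap B_R)\setminus K_k\big)\to0\qquad\text{for every }R .
\end{equation}
Note that $|F_k^\pm(x')|\le1+\beta|x'|$. Let $E_k=\{F_k^-(x')<x_d<F_k^+(x')\}$. The rescaled graphs with $s$ in the middle third of $I(\rho_k)$ lie in $E_k\cup\Gamma_k^-\cup\Gamma_k^+$. Over $\{|x'|<1\}$, all but a vanishing fraction of their mass lies in $K_k$, and by (\ref{Kprop}) none of that part lies on $\Gamma_k^\pm$. Using (\ref{Kprop}) once more, we conclude that
\begin{equation}\label{inner}
\liminf_k\omega_k\big(E_k\cap\{|x'|<1\}\big)>0 .
\end{equation}

\emph{Step 3: the limit vanishes between the graphs.} Along a subsequence, $F_k^\pm\to F^\pm$ locally uniformly, and $G_k$ converges in $L^1_{\rm loc}$ and almost everywhere to a subharmonic function $G_\infty\ge0$. Let $\Gamma^\pm$ be the limiting graphs, and let $E=\{F^-(x')\le x_d\le F^+(x')\}$.

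For $R\ge4$, the graph $\Gamma_k^+$ cuts the cylinder $\{|x'|<R,\ |x_d|<R\}$ into two Lipschitz domains, with characters that are uniform in $k$. At a fixed $y\in B_{R/2}\setminus\Gamma^+$, bound $G_k(y)$ by its Poisson integral in the domain that contains $y$. The contribution of $\Gamma_k^+$ tends to zero, by (\ref{cubic}), (\ref{holes}) and Dahlberg's theorem. The rest of the boundary contributes at most $C_R\dist(y,\Gamma_k^+)^\gamma$ for some $\gamma>0$, by the exterior cone condition. The same argument applies to $\Gamma_k^-$. Thus $G_\infty\le C_R\dist(\cdot,\Gamma^\pm)^\gamma$ almost everywhere on $B_{R/2}$, and hence everywhere on it by subharmonicity.

It follows that $\hat G=G_\infty\ind_E$ is subharmonic on $\R^d$. Since $E\subset\{|x_d|\le1+\beta|x'|\}$, the mean value inequality gives
\[
\sup_{B_R}\hat G\le\frac{|E\cap B_{2R}|}{|B_R|}\,\sup_{B_{2R}}\hat G\le C_d\Big(\beta+\frac1R\Big)\sup_{B_{2R}}\hat G .
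\]
We choose $\beta$ so that $C_d\beta<\frac1{16}$. Iterating this inequality from a large $R$ and using (\ref{cubic}), we obtain $\hat G=0$. So $G_\infty=0$ on $E$.

\smallskip
\emph{Step 4: shielding.} Let $Z=\{|x'|<2,\ |x_d|<2\}$. Let $\Psi_k$ be the sum of the Green functions, extended by zero, of the domains
\[
\{|x'|<4,\ F_k^+(x')<x_d<4\}\qquad\text{and}\qquad\{|x'|<4,\ -4<x_d<F_k^-(x')\},
\]
with poles $(0,3)$ and $(0,-3)$ respectively. On $Z$, the function $\Psi_k$ is bounded and subharmonic, and it vanishes on $E_k$. There, the measure $\pi_k=\Delta\Psi_k$ is the sum of the two harmonic measures, and it is carried by $\Gamma_k^-\cup\Gamma_k^+$. By (\ref{holes}) and Dahlberg's theorem,
\begin{equation}\label{leak}
\pi_k(Z\setminus K_k)\to0 .
\end{equation}

Fix $\varepsilon>0$. By Step 3 and upper semicontinuity, there is $\eta>0$ such that $G_\infty<\varepsilon/2$ on the compact set $\{x\in\overline Z:\dist(x,E)\le\eta\}$. By Hartogs' lemma \cite[Theorem 4.1.9]{Ho}, $G_k\le\varepsilon$ on this set for large $k$. On the rest of $Z$, Harnack's inequality gives $\Psi_k\ge c(\eta)>0$ for large $k$. In view of (\ref{cubic}), there is therefore an $N$, independent of $k$, such that
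\[
V_k=(G_k-N\Psi_k)^+\le\varepsilon\qquad\text{on }Z .
\]
The set $\{V_k>0\}$ does not meet $K_k$, so Kato's inequality gives $\Delta V_k\ge-N\ind_{K_k^c}\pi_k$ on $Z$. On the open set $E_k$, which $\pi_k$ does not charge, $V_k=G_k$. Hence
\[
\Delta V_k\ge\ind_{E_k}\omega_k-N\ind_{K_k^c}\pi_k\qquad\text{on }Z .
\]
Test this against a fixed $\zeta\in C_c^\infty(Z)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\{|x'|\le1,\ |x_d|\le\frac32\}$. We obtain
\[
\omega_k\big(E_k\cap\{|x'|<1\}\big)\le\varepsilon\,\|\Delta\zeta\|_{L^1}+N\pi_k(Z\setminus K_k).
\]
Letting $k\to\infty$, using (\ref{leak}), and then letting $\varepsilon\to0$ contradicts (\ref{inner}).
\end{proof}

\end{document}
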